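\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Cutting a Cake for Groups When Company Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Segal-Halevi and Suksompong proved that hungry players can be split into groups of prescribed sizes, each with one contiguous piece of a cake, so that nobody is envious. Their theorem requires that players not care who their groupmates are. We extend it to players who do care, where envy means wishing to join another group. For hungry players with continuous utilities, the guarantee holds if the players avoid fellow members of nested or disjoint clubs, and also if they value their marginal contribution to a gross substitutes function. For two standard ways of scoring company, by additive weights and by marginal contributions, we determine exactly which scorings preserve the guarantee when the population may be replicated and joined by neutral players.
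\end{abstract}

\section{Introduction.}

A music school has one rehearsal room and fifteen students. For the coming Saturday, the teacher must form three bands of five and give each band an uninterrupted stretch of the day. The students disagree about the best hours, and hours are not their only concern. A guitarist who likes mornings may still choose the afternoon if two other guitarists would be competing for the morning's solos. Another guitarist may weigh time against company quite differently. Can the teacher choose the bands and the schedule so that no student wishes to move to another band?

We show that she can, provided that the students' utilities vary continuously with the schedule and nobody wants a slot of length zero. It matters here that the rivalries follow the instruments. If two students both avoid a third but do not mind each other, or if just one student is slightly drawn to another, there are populations containing these students for which the task is impossible.

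\section{Cake Cutting for Groups.}

Let $N=[n]=\{1,\dots,n\}$ be the set of players. The cake is an interval of length $1$. A \emph{partition} into $m$ contiguous pieces is a point $x$ of the simplex $\Delta=\{x\in\mathbb{R}^m_{\ge0}:\sum_j x_j=1\}$, listing the lengths of the pieces from left to right. In the classical model, a player names one or more preferred pieces in each partition. She is \emph{hungry} if she never names an empty piece, and has \emph{closed preference sets} if, for each $j$, the partitions in which she names piece $j$ form a closed set.

Our starting point is the following result. When all groups are singletons, it is the envy-free division theorem of Stromquist, Woodall, and Su \cite{Stromquist,Su,Woodall}.

\begin{theorem}[Segal-Halevi and Suksompong \cite{SS21}]\label{thm:old}
Let $k_1,\dots,k_m$ be positive integers with sum $n$. If the players are hungry and have closed preference sets, then for some partition they can be assigned to preferred pieces with exactly $k_j$ players on piece $j$.
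\end{theorem}

The same authors later proved a version for chores and showed that there is none for mixed cakes \cite{SS23}. Igarashi and Meunier \cite{IM} treated multi-layered cakes for a prime-power number of almost equal groups, allowing one player to keep her preferences secret. G\"olz, Igarashi, Manurangsi, and Suksompong \cite{GIMS} obtained an analog for indivisible goods on a path. In all of these results, a player is indifferent to the identity of her groupmates.\footnote{Br\^anzei, Procaccia, and Zhang \cite{BPZ} study a different externality: pieces go to individuals, who care about what the others receive.} Segal-Halevi and Suksompong \cite{SS21} point out that this restriction cannot simply be dropped, since everybody might insist on being with one popular player. We know of no earlier extension of Theorem~\ref{thm:old} to preferences over groupmates.

\section{Our Existence Result.}

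Write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Player $i$ has a utility $u_{ij}(x,S)$ for sharing piece $j$ of partition $x$ with the set $S\subseteq N-i$. Throughout, utilities are continuous in $x$. They may depend on the whole partition, and need not be additive or monotone in the cake.

A \emph{grouping} $G=(G_1,\dots,G_m)$ is a list of disjoint, possibly empty sets with union $N$, and a pair $(x,G)$ is an \emph{allocation}. In this allocation, player $i$ \emph{prefers} the pieces $j$ that maximize $u_{ij}(x,G_j-i)$. The allocation is \emph{envy-free} if, for every $j$, each member of $G_j$ prefers piece $j$. Thus nobody would gain by joining another group.\footnote{This is the kind of deviation that defines Nash stability in hedonic games \cite{BJ}.} A player is \emph{hungry} if she prefers an empty piece in no allocation. She is \emph{lazy}, as in chore division, if she prefers only empty pieces in every allocation that has one.

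We consider two assumptions on the role of company on piece $j$. A family of sets is \emph{laminar} if any two of its members are disjoint or nested. For $\varphi:2^N\to\mathbb{R}$ and $i\notin S$, let $\partial_i\varphi(S)=\varphi(S+i)-\varphi(S)$.

\begin{enumerate}
\item[(A)] \emph{Nested rivalries.} There is a laminar family of subsets of $N$, called \emph{clubs}, such that for all $i$ and $x$ we have $u_{ij}(x,S)\ge u_{ij}(x,T)$ whenever $|S\cap C|\le|T\cap C|$ for every club $C$ containing $i$.
\item[(B)] \emph{Substitutable contributions.} There is a gross substitutes function $\varphi$ such that for all $i$ and $x$ we have $u_{ij}(x,S)\ge u_{ij}(x,T)$ whenever $\partial_i\varphi(S)\ge\partial_i\varphi(T)$.
\end{enumerate}

Gross substitutes functions were introduced by Kelso and Crawford \cite{KC}. We use their local characterization \cite{RGP} (see also \cite[Section 3]{Murota}): $\varphi$ is \emph{gross substitutes} if
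\begin{equation}\label{eq:gs1}
\partial_a\varphi(S+b)\le\partial_a\varphi(S)
\end{equation}
for all $S$ and distinct $a,b\notin S$, and
\begin{equation}\label{eq:gs2}
\partial_a\varphi(S+b)\le\partial_a\varphi(S+p)
\quad\text{or}\quad
\partial_b\varphi(S+a)\le\partial_b\varphi(S+p)
\end{equation}
for all $S$ and distinct $a,b,p\notin S$.

In the music school, (A) holds with one club per instrument, and we may add a club of lead guitarists inside the club of guitarists. If the students are numbered from strongest to weakest, the clubs $[1],[2],\dots,[n]$ describe students who want to rank high within their band. For an example of (B), let $\varphi(S)$ be the largest total skill obtainable by matching members of $S$ to distinct parts of a score. Such assignment functions are gross substitutes \cite{Murota}, and (B) then says that students like to be needed.

\begin{theorem}\label{thm:main}
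Let $k_1,\dots,k_m$ be positive integers with sum $n$. Suppose that the players have continuous utilities and are all hungry or all lazy, and that each piece satisfies {\rm(A)} or {\rm(B)}. Then there is an envy-free allocation $(x,G)$ with $|G_j|=k_j$ for every $j$.
\end{theorem}

The choice between (A) and (B), the clubs, and the function $\varphi$ may all vary from piece to piece. To recover Theorem~\ref{thm:old}, let $u_{ij}(x,S)$ be minus the distance from $x$ to the closed set of partitions in which $i$ names piece $j$. These utilities give the original preferred pieces and satisfy (A) with no clubs. The chore theorem of \cite{SS23} follows in the same way.

A familiar route to results such as Theorem~\ref{thm:old} is to find a fractional grouping by a topological argument and then round it \cite{Asada,IM}. Here that route has an obstacle: rounding changes a player's company, and so may change the pieces she prefers. We will therefore confine the rounding to a small polytope and find numbers $z_{ij}$ such that, however we round, piece $j$ is worth at least $z_{ij}$ to player $i$ if she is placed there and at most $z_{ij}$ if she is not.

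These numbers resemble the salaries of Kelso and Crawford \cite{KC}. Combining a fixed point with discrete convexity is an idea from the theory of markets for indivisible goods \cite{DKM}, and laminar rounding is a standard tool in random assignment \cite{BCKM}.\footnote{With a fixed partition, no size requirements, and the single club $N$, assumption (A) gives the player-specific congestion games for which Milchtaich \cite{Milchtaich} proved the existence of pure equilibria.}

We need some facts about bounded integral \emph{generalized polymatroids}, which we call \emph{g-polytopes}. These are the polytopes obtained from base polytopes of integer-valued submodular functions by deleting one coordinate. Only the following properties will be used. We write $\one_S$ for the indicator vector of $S$.

\begin{enumerate}
\item[(F1)] The interval $[0,1]$ is a g-polytope. Direct products and nonempty faces of g-polytopes are g-polytopes. So is a nonempty intersection of a g-polytope in $\mathbb{R}^E$ with $\{v:\alpha\le\sum_{e\in E}v_e\le\beta\}$, where $\alpha,\beta$ are integers \cite{FT}.
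\item[(F2)] The intersection of two g-polytopes in $\mathbb{R}^E$ has only integer vertices \cite{FT}.
\item[(F3)] If $\varphi$ is gross substitutes and $\pi\in\mathbb{R}^N$, then the convex hull of the vectors $\one_S$ for which $S$ maximizes $\varphi(S)-\sum_{i\in S}\pi_i$ is a g-polytope \cite{FY,Murota}.
\end{enumerate}

A \emph{subdivision} of the cube is a finite family of polytopes, called \emph{cells}, whose union is the cube, such that nonempty faces of cells are cells and any two intersecting cells meet in a common face.

\begin{lemma}\label{lem:cells}
If piece $j$ satisfies {\rm(A)} or {\rm(B)}, then $[0,1]^N$ has a subdivision into g-polytopes with the following property. Whenever $\one_S$ and $\one_T$ lie in a common cell and $i\in T\setminus S$, we have $u_{ij}(x,T-i)\ge u_{ij}(x,S)$ for all $x$.
\end{lemma}

\begin{proof}
Under (A), cut the cube along all hyperplanes on which $\sum_{i\in C}v_i$ is an integer, for each nonempty club $C$. Every maximal cell has the form
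\[
\Bigl\{v\in[0,1]^N:\ \ell_C\le\sum_{i\in C}v_i\le\ell_C+1\text{ for every club }C\Bigr\}
\]
with integers $\ell_C$. By laminarity, we can build this set from copies of $[0,1]$ using the operations in (F1), treating smaller clubs first. Hence it and its faces are g-polytopes. If it contains $\one_S$ and $\one_T$, and $i\in T\setminus S$, then $|(T-i)\cap C|\le\ell_C\le|S\cap C|$ for every club $C$ containing $i$. Now apply (A).

Under (B), project the upper faces of the convex hull of the points $(\one_S,\varphi(S))$ onto the cube. This gives a subdivision whose cells are the polytopes in (F3). If $S$ and $T$ are maximizers for the same $\pi$ and $i\in T\setminus S$, then $\partial_i\varphi(T-i)\ge\pi_i\ge\partial_i\varphi(S)$. Now apply (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y$ be the set of nonnegative $n\times m$ matrices whose rows sum to $1$. Its integer points are the groupings, column $j$ being $\one_{G_j}$. For $y\in Y$, let $s_j(y)$ be the sum of column $j$. Fix a subdivision for each piece as in Lemma~\ref{lem:cells}, and let $Q_j(y)$ be the smallest cell of the $j$th subdivision that contains column $j$ of $y$.

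Let $M$ bound the absolute values of all utilities, and put
\begin{align*}
\alpha_{ij}(x,y)&=\max\{u_{ij}(x,S):\one_S\in Q_j(y),\ i\notin S\},\\
\beta_{ij}(x,y)&=\min\{u_{ij}(x,T-i):\one_T\in Q_j(y),\ i\in T\},
\end{align*}
where an empty maximum is $-M$ and an empty minimum is $M$. By Lemma~\ref{lem:cells}, the interval $Z_{ij}(x,y)=[\alpha_{ij}(x,y),\beta_{ij}(x,y)]$ is nonempty.

The correspondence $Z_{ij}$ has a closed graph. Indeed, the cells that miss a given point have a closed union, so $Q_j(y')\supseteq Q_j(y)$ for all $y'$ close to $y$. For such $y'$ and any $x'$, we have $Z_{ij}(x',y')\subseteq Z_{ij}(x',y)$, and the endpoints of the latter interval are continuous in $x'$.

To each $(x,y,z)\in\Delta\times Y\times[-M,M]^{n\times m}$, assign the set of triples $(x',y',z')$ such that
\begin{enumerate}
\item[(i)] $x'$ maximizes $\sum_j x'_j(k_j-s_j(y))$ over $\Delta$ if the players are hungry, and minimizes it if they are lazy;
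\item[(ii)] $y'$ maximizes $\sum_{i,j}y'_{ij}z_{ij}$ over $Y$;
\item[(iii)] $z'_{ij}\in Z_{ij}(x,y)$ for all $i,j$.
\end{enumerate}
This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(x,y,z)$.

Let $P=Q_1(y)\times\dots\times Q_m(y)$, viewed as a set of matrices, and let $R$ be the face of $Y$ consisting of the maximizers in (ii). By (F1), both are g-polytopes, and both contain $y$. We claim that $(x,G)$ is envy-free for every integer point $G$ of $P\cap R$. Let $i\in G_j$ and $\ell\ne j$. Since $G\in R$, we have $z_{ij}\ge z_{i\ell}$. Since $G\in P$, condition (iii) gives
\begin{equation}\label{eq:chain}
u_{ij}(x,G_j-i)\ge\beta_{ij}(x,y)\ge z_{ij}\ge z_{i\ell}\ge\alpha_{i\ell}(x,y)\ge u_{i\ell}(x,G_\ell),
\end{equation}
which proves the claim. By (F2), $y$ is therefore a convex combination of groupings that are envy-free at $x$.

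Next we show that $s_j(y)=k_j$ for all $j$. Otherwise, the numbers $k_j-s_j(y)$, which sum to zero, take both signs. If the players are hungry, choose $j$ with $s_j(y)>k_j$. Then $x_j=0$ by (i), yet some grouping in the convex combination puts a player on piece $j$, a contradiction. If the players are lazy, (i) shows that some piece is empty and that each nonempty piece $j$ has $s_j(y)>k_j$. Some grouping in the convex combination then puts a player on a nonempty piece, again a contradiction.

Finally, intersect each $Q_j(y)$ with the hyperplane on which the coordinates sum to $k_j$, and let $P'\subseteq P$ be the product of these intersections. It contains $y$ and is a g-polytope by (F1). By (F2), the nonempty polytope $P'\cap R$ has an integer point $G$. The allocation $(x,G)$ is envy-free and has the required sizes.
\end{proof}

\section{Which Preferences Are Safe?}

We now show that, in two standard models, nothing beyond (A) and (B) can be guaranteed. A \emph{scoring} on a finite set $V$ gives each $i\in V$ a score $c_i(S)\in\mathbb{R}$ for every $S\subseteq V-i$. It is \emph{additive} if $c_i(S)=\sum_{\ell\in S}w_{i\ell}$ for real weights $w_{i\ell}$, which need not be symmetric; this is the additively separable model of \cite{BJ}. It is \emph{marginal} if $c_i=\partial_i\varphi$ for some $\varphi:2^V\to\mathbb{R}$.

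In an instance \emph{based on} a scoring, the population consists of disjoint copies of $V$ and any number of \emph{neutral} players. A neutral player's utility does not depend on her company. For a player $i$ in a copy $V'$, the utility $u_{ij}(x,S)$ is, for each $j$ and $x$, a nondecreasing function of $c_i(S\cap V')$. The scoring is \emph{safe} if every instance based on it with hungry players, for any number of groups, has an envy-free allocation for each choice of positive group sizes summing to the number of players.

\begin{theorem}\label{thm:safe}
\leavevmode
\begin{enumerate}
\item[\rm(a)] An additive scoring is safe if and only if all weights are nonpositive and the sets
\[
D_i(\delta)=\{i\}\cup\{\ell\ne i:w_{i\ell}\le-\delta\}\qquad(i\in V,\ \delta>0)
\]
form a laminar family.
\item[\rm(b)] The marginal scoring of $\varphi$ is safe if and only if $\varphi$ is gross substitutes.
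\end{enumerate}
If the condition in {\rm(a)} fails, there is a counterexample for every $m\ge10$ with at most two copies of $V$. If the condition in {\rm(b)} fails, there is one for every $m\ge4$ with a single copy. In these counterexamples all groups have the same size, and each utility is a nonatomic measure of the piece plus the player's score (zero for neutral players).
\end{theorem}

Symmetric additive scorings are marginal, with $\varphi(S)$ the total weight of the pairs in $S$. They are thus safe exactly when all weights are nonpositive and $w_{ab}\le\max\{w_{ap},w_{bp}\}$ for all distinct $a,b,p$. In particular, a graph of equally strong mutual rivalries is safe exactly when it is a disjoint union of cliques. Part (b) is in the spirit of Gul and Stacchetti's theorem \cite{GS} that gross substitutes form a maximal domain for market equilibrium.

All of our counterexamples use the same neutral players, whom we describe first. Rescale the cake to $[0,m]$, put $\varepsilon=1/(8m)$, and call $I_j=[j-\frac23,j-\frac13]$ the $j$th \emph{core}. Call the members of the copies of $V$ \emph{original} players, and let $L$ be one more than their number. Every group must have size $L$, so every group contains a neutral player.

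Fix $d\ge1$ with $2d+2\le m$. For $h\in[d]$, pieces $2h-1$ and $2h$ form \emph{block} $h$. Among the neutral players are $2L-1$ \emph{fans} of each block $h$. Their measure is length plus a mass $\varepsilon$ spread uniformly on each of $I_{2h-1}$ and $I_{2h}$. We bring the population up to $mL$ with neutral players whose measure is length. All neutral players are hungry.

\begin{lemma}\label{lem:neutral}
Consider an envy-free allocation with all groups of size $L$, whatever the utilities of the original players. There are $\lambda>0$ and $t\in[0,1]^d$ such that both pieces of block $h$ have length $\lambda-\varepsilon(1-t_h)$, and all pieces outside the blocks have length $\lambda$. Moreover, the number $o_h$ of original players in block $h$ satisfies
\[
t_h>0\ \Longrightarrow\ o_h\le1,\qquad t_h<1\ \Longrightarrow\ o_h\ge1.
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the greatest length of a piece. A neutral player values her own piece at no less than $\lambda$, and at no more than its length plus $2\varepsilon$. So all lengths lie in $[\lambda-2\varepsilon,\lambda]$. Their average is $1$, so the $j$th cut is within $2m\varepsilon=1/4$ of $j$. Hence piece $j$ contains $I_j$ and meets no other core.

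It follows that a neutral player can be on a piece shorter than $\lambda$ only if it lies in a block of which she is a fan, and its length is then at least $\lambda-\varepsilon$. If the two pieces of a block had different lengths, the longer would be the only preferred piece of $2L-1>L$ fans, which is impossible. This proves the statement about lengths.

If $t_h>0$, the fans of block $h$ prefer no piece outside it, so they take $2L-1$ of its $2L$ places. If $t_h<1$, no other neutral player is in block $h$, so at least one place goes to an original player.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Suppose that the condition in (a) holds. Then
\[
c_i(S)=-\int_0^\infty|S\cap D_i(\delta)|\,d\delta,
\]
so (A) holds with the sets $D_i(\delta)$ of all the copies as clubs. Suppose instead that $\varphi$ is gross substitutes, and let $\Phi(S)$ be the sum of $\varphi(S\cap V')$ over the copies $V'$. Clearly $\Phi$ satisfies \eqref{eq:gs1}, and it satisfies \eqref{eq:gs2} when $a,b,p$ belong to one copy. In any other case, $p$ has no effect on $\partial_a\Phi$ or no effect on $\partial_b\Phi$, so \eqref{eq:gs2} follows from \eqref{eq:gs1}. Hence (B) holds. Theorem~\ref{thm:main} now gives both ``if'' statements.

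For the converses we use the neutral players above. Since the lengths sum to $m$, each $t\in[0,1]^d$ determines one partition $x(t)$ of the form in Lemma~\ref{lem:neutral}, and in it piece $j$ contains $I_j$. Only these partitions need to be considered.

By placing a mass $H+\sigma_j$ uniformly on each $I_j$, we can shift an original player's values for the pieces of $x(t)$ by any real constants $\sigma_j$, up to a common term $H$ that affects no comparison. We take $H$ so large that the masses are positive and the player's total measure exceeds $m(\max c_i-\min c_i)$. In every partition, her most valuable piece then beats any empty piece regardless of company, so she is hungry.

Call piece $2d+1$ the \emph{bench} and piece $2d+2$ the \emph{stage}. A player is \emph{in} if she is on the stage, and \emph{out} otherwise. Some original players will have a \emph{home} piece. Homes are distinct from one another and from the bench and the stage. Each original player will have one of four roles, each allowing one or two pieces. By shifting all other pieces far down, we ensure that she never prefers them in any $x(t)$.

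\begin{itemize}
\item A \emph{fixed} player is allowed only the stage or only the bench.
\item A \emph{follower} $i$ with threshold $\theta$ is allowed the stage and her home. All her measure is on the cores, and the measure of the stage minus that of her home is $c_i(\emptyset)-\theta$. No other original player is allowed her home. So, in an envy-free allocation, she is in if her score for the other players on the stage exceeds $\theta$, and out if it is below $\theta$.
\item A \emph{leader} is allowed the stage and her home, which lies in some block $h$. Her measure is $K$ times length, shifted so that the measure of her home minus that of the stage is $K\varepsilon(t_h-\frac12)$. For large $K$, whatever the company, she is in if $t_h=0$ and out if $t_h=1$.
\item A \emph{switch}, used only when $d=1$, is allowed the stage and the bench. Before shifting, she has density $K$ on $[0,7/3]$ and zero elsewhere. The left end of the bench is $2-2\varepsilon(1-t_1)(m-2)/m$, so the measure of the bench strictly decreases with $t_1$, while that of the stage is constant. Shift them to be equal at $t_1=\frac12$. For large $K$, whatever the company, she is out if $t_1=0$ and in if $t_1=1$.
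\end{itemize}

If block $h$ consists of the homes of a leader and a follower, then $t_h=0$ implies $o_h\le1$, and $t_h=1$ implies $o_h\ge1$. Together with Lemma~\ref{lem:neutral}, this shows that in an envy-free allocation with the required sizes,
\begin{equation}\label{eq:one}
\text{exactly one of the leader and the follower of such a block is out.}
\end{equation}

We treat four patterns of scores, deriving in each a contradiction from the existence of such an allocation. The named players are distinct and lie outside a set $S\subseteq V$. The members of $S$ are fixed on the stage, and all remaining unnamed original players are fixed on the bench. The first three patterns use one copy of $V$ and $d=1$. In them, each follower's threshold is chosen strictly between the two scores of hers that the pattern compares.

\medskip
\emph{Pattern 1: $c_a(S+b)>c_a(S)$.}
Make $b$ a leader and $a$ a follower, with homes $1$ and $2$. Then $a$ is in exactly when $b$ is in, contradicting \eqref{eq:one}.

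\medskip
From now on we may assume that Pattern 1 does not occur, so that adding a player to a set never raises a score.

\medskip
\emph{Pattern 2: $c_a(S+b)>c_a(S+p)$ and $c_b(S+a)>c_b(S+p)$.}
Make $p$ a switch, and make $a,b$ followers with homes $1$ and $2$. If $p$ is out, both followers are in and $o_1=0$. Lemma~\ref{lem:neutral} then gives $t_1=1$, so $p$ is in. If $p$ is in, both followers are out and $o_1=2$. The lemma then gives $t_1=0$, so $p$ is out. Both cases are contradictory.

\medskip
A violation of \eqref{eq:gs1} is Pattern 1, and a violation of \eqref{eq:gs2} is Pattern 2. Both constructions work for all $m\ge4$, so part (b) is proved. For the rest of the proof, the scoring is additive with nonpositive weights, $S=\emptyset$, and $m\ge10$.

\medskip
\emph{Pattern 3: $c_a(\{b\})>c_a(\{q\})$ and $c_b(\{q\})>c_b(\{a\})$.}
Make $q$ a leader with home $1$, and make $b$ and $a$ followers with homes $2$ and $5$, respectively. Then $a$ is in exactly when $q$ is out, and $b$ is in exactly when $a$ is out. So $b$ is in exactly when $q$ is in, contradicting \eqref{eq:one}.

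\medskip
\emph{Pattern 4: $w_{ar}>\max\{w_{ab},w_{aq}\}$ and $w_{bq}>\max\{w_{ba},w_{br}\}$.}
Choose $\gamma_a$ and $\gamma_b$ strictly between the two sides of the respective inequalities. For $T\subseteq\{b,q,r\}$, the score $c_a(T)$ is above $\gamma_a$ if $T\subseteq\{r\}$ and below it otherwise. Likewise, for $T\subseteq\{a,q,r\}$, the score $c_b(T)$ is above $\gamma_b$ if $T\subseteq\{q\}$ and below it otherwise.

Take two copies of $V$, marking the second with primes, and let $d=4$. Make $q,r,q',r'$ leaders. Make $a,b,a',b'$ followers with respective thresholds
\[
\gamma_a,\qquad\gamma_b,\qquad c_a(\{b,q,r\})-\gamma_a,\qquad c_b(\{a,q,r\})-\gamma_b.
\]
The score of $a'$ on the stage is $c_a(\{b,q,r\})$ minus her score for those of $b',q',r'$ who are out, and similarly for $b'$. Therefore
\begin{align*}
a\text{ is in}&\iff b,q\text{ are out}, & a'\text{ is out}&\iff b',q'\text{ are in},\\
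b\text{ is in}&\iff a,r\text{ are out}, & b'\text{ is out}&\iff a',r'\text{ are in}.
\end{align*}
Let the four blocks be the homes of the pairs $\{a,r'\}$, $\{b,q'\}$, $\{q,a'\}$, and $\{r,b'\}$. Each pair has one leader and one follower, so by \eqref{eq:one} the two equivalences on the right become
\[
q\text{ is in}\iff r,b\text{ are out},\qquad
r\text{ is in}\iff q,a\text{ are out}.
\]
Let $W$ be the set of those among $a,b,q,r$ who are in, and let $\tau$ be the cycle $a\mapsto r\mapsto b\mapsto q\mapsto a$. We have shown that each of these four players $i$ belongs to $W$ if and only if $W-i\subseteq\{\tau(i)\}$. The set $W=\emptyset$ violates this rule for every player, and $W=\{i\}$ violates it for $\tau^{-1}(i)$. If $W$ had two members, $\tau$ would map each to the other, which a $4$-cycle does not do. So no such $W$ exists.

\medskip
It remains to find a pattern when the sets in (a) are not laminar. Suppose that $D=D_a(\delta)$ and $D'=D_b(\delta')$ intersect and neither contains the other. Then $a\ne b$, because the sets belonging to one player are nested. Note that $a$ gives every member of $D-a$ a strictly lower weight than every player outside $D$, and similarly for $b$ and $D'$.

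If $a\notin D'$ and $b\notin D$, any $p\in D\cap D'$ gives Pattern 2. If $a\in D'$ and $b\notin D$, any $q\in D\setminus D'$ gives Pattern 3; the case $b\in D$ and $a\notin D'$ is symmetric. If $a\in D'$ and $b\in D$, any $q\in D\setminus D'$ and $r\in D'\setminus D$ give Pattern 4. This proves (a).
\end{proof}

\section{Concluding Remarks.}

The proof of Theorem~\ref{thm:main} yields two further extensions. In both, each piece is assumed to satisfy (A) or (B).

First, as in \cite{Asada,IM,Woodall}, one player may keep her preferences secret, and here this holds even if the others care where she goes. If the others are all hungry or all lazy, there is a partition such that, whichever piece she takes, they can be placed without envy and with the required group sizes. To prove this, fix her row of $y$ at $(1/m,\dots,1/m)$ in the fixed-point argument, omit her row of $z$, and let her row in $R$ range over the whole simplex. Inequality \eqref{eq:chain} still holds for the other players. If $s_j(y)>k_j$, some grouping in the convex combination has at least two players on piece $j$, hence one who is not secretive, so the argument for the sizes goes through. Finally, $y$ is a convex combination of integer points of $P'\cap R$, and for each piece one of these points places her there.

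Second, groups may overlap. Suppose that player $i$ is to join exactly $\rho_i$ groups, where $1\le\rho_i\le m$, and redefine groupings accordingly. She prefers a set of $\rho_i$ pieces if they have the $\rho_i$ highest values of $u_{ij}(x,G_j-i)$. Call her hungry if each set she prefers contains as many nonempty pieces as possible. If all players are hungry, then every size vector $(k_1,\dots,k_m)$ realized by some grouping is realized by an allocation that gives each player a preferred set. For the proof, let $Y$ consist of the matrices with entries in $[0,1]$ and row sums $\rho_i$. It is still a g-polytope, and \eqref{eq:chain} holds whenever $i\in G_j\setminus G_\ell$. Only the argument for the sizes changes. Let $J=\{j:x_j>0\}$. If the sizes of $y$ were wrong, (i) would give $s_j(y)<k_j$ for all $j\in J$. But $y$ is a convex combination of envy-free groupings, so
\[
\sum_{j\in J}s_j(y)=\sum_{i\in N}\min\{\rho_i,|J|\}\ge\sum_{j\in J}k_j,
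\]
where the inequality holds because some grouping has sizes $k_1,\dots,k_m$.

Our players contemplate joining another group. If they may also contemplate replacing one of its members, Theorem~\ref{thm:main} fails already for two disjoint clubs. Take two clubs of three and two groups of three, and let each utility be ten times the length of the piece minus the number of clubmates sharing it. In each group, a member of the majority club has a clubmate with her, and could have none by replacing a suitable member of the other group. Each piece would thus have to be longer than the other.

Two questions remain open. The counterexamples in Theorem~\ref{thm:safe} use at least four groups, and more scorings may be admissible when there are only two or three. It would also be interesting to characterize safety for scorings that are neither additive nor marginal.

\end{document}
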